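\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\newtheorem{lem}{Lemma}
\newtheorem{teo}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\Occ}{\mathit{Occ}}
\newcommand{\mn}{\mathit{min}}
\newcommand{\mx}{\mathit{max}}
\newcommand{\Sa}{\mathcal{S}}

\title{On Finding a Sentence of Minimal Quantifier Rank\\ for a Sample of Successor Strings: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of separating finitely many positive strings from finitely many negative strings by a first-order sentence of minimal quantifier rank. Strings are nonempty, and the vocabulary has letter predicates, the successor relation, and constants for the two endpoints. Rocha, Martins and Ferreira gave an $O(|\Sa|^7)$-time algorithm, where $|\Sa|$ is the total length of the sample. Their proof rests on an earlier characterization of the Ehrenfeucht--Fraïssé game on such strings. We give a short proof that does not assume this characterization, and we obtain time $O(|\Sa|^4)$. Apart from tests at the endpoints, one kind of sentence suffices: it says that all occurrences of a substring lie at prescribed offsets from a few positions.
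\end{abstract}

\section{Introduction}

This paper is about describing a sample of classified strings by a first-order sentence whose quantifiers are nested as little as possible. Table~\ref{tab} shows a small sample.

\begin{table}[h!]
\centering
\caption{A sample of classified strings.}\label{tab}
\begin{tabular}{cc}
\hline
String & Class\\
\hline
$bbaabb$ & positive\\
$bbaaabb$ & positive\\
$abaabb$ & negative\\
$bbaaaabb$ & negative\\
\hline
\end{tabular}
\end{table}

In this sample, the positive strings are those that begin with $b$ and contain at most three $a$'s. The usual way of writing ``at most three'' nests four quantifiers. With the successor relation $S$, however, one variable can name three positions, and two quantifiers are enough for the sample:
$$P_b(\mn) \wedge \exists x \forall y\, \bigl(P_a(y) \to (S(y,x) \vee y = x \vee S(x,y))\bigr).$$
We will see that this device, applied to substrings as well as letters and combined with tests at the endpoints, always attains the minimal rank.

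For arbitrary finite structures, Kaiser \cite{kaiser} finds a consistent formula of minimal quantifier rank in exponential time. Rocha, Martins and Ferreira \cite[Theorems 5--7]{rmf} treat nonempty strings with successor and endpoint constants. Their main result is that a sentence of minimal quantifier rank consistent with a sample $\Sa$ can be found in time $O(|\Sa|^7)$. They import two results of Montanari, Policriti and Vitacolonna \cite{mpv}: a characterization of the winner of the Ehrenfeucht--Fraïssé game (EF game) on two strings, and an algorithm for the number of rounds that the Spoiler needs. The characterization compares lengths, prefixes, suffixes, and the free multiplicity and free scattering of substrings. Each of these five notions is then translated into its own family of formulas.

We prove the main result of \cite{rmf} in the same setting, with different formulas and in time $O(|\Sa|^4)$. The only result we assume is Ehrenfeucht's theorem. The idea is to let the Duplicator follow the obvious local strategy and to look at the moment when she has no answer. At that moment, all occurrences of some substring in one string are close to the positions already played, and the other string has more occurrences. Naming the former occurrences by their offsets gives a sentence that fails in the other string by the pigeonhole principle. Thus a single argument supplies both the sentence and its optimality. We never compare the scattering of a substring in two strings, and we never express scattering by a formula.

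Several ingredients come from earlier work. The role of substrings of length $2^q-1$, and of the number and spread of their occurrences, was identified in \cite{mpv}, whose characterization we know in the form quoted in \cite[Theorem 3]{rmf}. Our cover number is essentially their free scattering, and our Theorem~\ref{char} is a variant of their characterization. The Duplicator's strategy is the standard one behind Hanf's locality theorem \cite{hanf,fsv}. Defining distances by halving is folklore and is also used in \cite{rmf}, from which we take the way of combining sentences for pairs of strings. What we add is the sentence of Definition~\ref{count}, together with the observation that it matches the failure of the local strategy with no loss in rank.

Without regard to exact rank, the languages definable in this logic are the locally threshold testable ones \cite{thomas}. There are also recent rank-preserving locality theorems for general structures \cite{dt,gs}, stated for logics with distance atoms and adapted notions of rank. We do not use these results.

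Section~\ref{sec2} fixes the problem and recalls the game. Section~\ref{sec3} defines the separating sentences and proves that they attain the minimal rank for two strings. Section~\ref{sec4} presents and analyzes the algorithm, and Section~\ref{sec5} concludes.

\section{Strings and EF Games}\label{sec2}

Let $\Sigma$ be a finite alphabet. A string $w$ over $\Sigma$ is identified with a structure on its positions $\{1,\dots,|w|\}$. The relation $S(p,q)$ means $q=p+1$, the predicate $P_c$ holds at the positions carrying the letter $c$, and the constants $\mn$ and $\mx$ denote $1$ and $|w|$. All strings are nonempty, since the constants must be interpreted. A \emph{term} is a variable, $\mn$, or $\mx$. The \emph{quantifier rank} $qr(\varphi)$, or simply rank, is the maximal nesting depth of quantifiers in $\varphi$. An empty conjunction stands for $\mn=\mn$, and an empty disjunction for its negation.

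A \emph{sample} $\Sa=(P,N)$ is a pair of disjoint finite sets of strings, and $|\Sa|$ is their total length. A sentence \emph{separates} $u$ from $v$ if it is true in $u$ and false in $v$. It is \emph{consistent} with $\Sa$ if it is true throughout $P$ and false throughout $N$. Our problem is to find a consistent sentence of minimal rank. In time bounds, letters, positions and variable names have unit cost. The size of $\Sigma$ need not be constant.

The game $\mathcal{G}_r(u,v)$ lasts $r$ rounds. In round $i$, the Spoiler selects a position in either string and the Duplicator selects one in the other. Call these positions $a_i$ in $u$ and $b_i$ in $v$. The Duplicator wins if $(u,a_1,\dots,a_r)$ and $(v,b_1,\dots,b_r)$ satisfy the same atomic formulas, including those with constants.

\begin{teo}[Ehrenfeucht's Theorem \cite{ehr}; see \cite{ef}]\label{ehr}
The Duplicator has a winning strategy in $\mathcal{G}_r(u,v)$ if and only if $u$ and $v$ satisfy the same sentences of quantifier rank at most $r$.
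\end{teo}

We treat the endpoints as positions played before the game starts. Given a tuple $\bar a=(a_1,\dots,a_k)$ of positions of $w$, with $k\ge 0$, we put $a_{-1}=1$ and $a_0=|w|$. Likewise, $x_{-1}$ and $x_0$ stand for $\mn$ and $\mx$, so that $x_i$ denotes $a_i$ in $(w,\bar a)$ for $-1\le i\le k$. For $m\ge0$, we let
$$B_m(w,\bar a) := \{a_i+d \mid -1\le i\le k,\ |d|\le 2^m\}\cap\{1,\dots,|w|\}.$$

\section{Separating Sentences}\label{sec3}

First, we introduce abbreviations for offsets.

\begin{defi}[$m$-Atoms]
For $m\ge 0$, an \emph{$m$-atom} is an expression
$$t=s+d \quad\text{with } |d|\le 2^m, \qquad\text{or}\qquad P_c(s+d)\quad\text{with } |d|<2^m,$$
where $s,t$ are terms, $c\in\Sigma$, and $d$ is an integer. Sums are evaluated in the integers, and both expressions are false if $s+d$ is not a position. For $k$-tuples $\bar a$ and $\bar b$, we write $(u,\bar a)\sim_m(v,\bar b)$ if both sides satisfy the same $m$-atoms in the terms $x_{-1},\dots,x_k$.
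\end{defi}

\noindent Up to notation, the $0$-atoms are the atomic formulas. Every $m$-atom is also an $(m+1)$-atom.

\begin{lem}\label{atoms}
An $m$-atom can be translated in time $O(2^m)$ into an equivalent first-order formula of quantifier rank at most $m$.
\end{lem}

\begin{proof}
The case $m=0$ is clear. Given an $(m+1)$-atom, write $d=e+e'$ with $|e|=\lceil |d|/2\rceil$ and $|e'|=\lfloor |d|/2\rfloor$. Then $s+e$ lies between $s$ and $s+d$, so it is a position whenever $s+d$ is. Hence, for a fresh variable $z$,
\begin{align*}
t=s+d &\iff \exists z\,(z=s+e\ \wedge\ t=z+e'),\\
P_c(s+d) &\iff \exists z\,(z=s+e\ \wedge\ P_c(z+e')).
\end{align*}
We have $|e|,|e'|\le 2^m$, and in the second line $|e'|<2^m$. So each right-hand side consists of one quantifier and two $m$-atoms, and both bounds follow by induction.
\end{proof}

From now on, an $m$-atom inside a formula stands for this translation. The next lemma lets the Duplicator copy any move made close to an earlier one.

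\begin{lem}\label{near}
If $(u,\bar a)\sim_{m+1}(v,\bar b)$, then there is a bijection $f\colon B_m(u,\bar a)\to B_m(v,\bar b)$ such that $(u,\bar a p)\sim_m(v,\bar b f(p))$ for all $p\in B_m(u,\bar a)$.
\end{lem}

\begin{proof}
Let $|d|,|e|\le 2^m$. The number $a_i+d$ is a position exactly when some $(m+1)$-atom $P_c(x_i+d)$ holds, so it is a position of $u$ if and only if $b_i+d$ is a position of $v$. Also, $a_i+d=a_j+e$ if and only if $b_i+d=b_j+e$, because $x_j=x_i+(d-e)$ is an $(m+1)$-atom. Therefore $f(a_i+d):=b_i+d$ is a well-defined bijection. Finally, substituting $x_i+d$ for the new variable $x_{k+1}$ in an $m$-atom changes its offset by at most $2^m$. The result is an $(m+1)$-atom, on which $(u,\bar a)$ and $(v,\bar b)$ agree.
\end{proof}

Now we turn to substrings. An \emph{$m$-window} is a string $\alpha$ of length $2^{m+1}-1$. We index its letters from the center, as $\alpha_d$ with $|d|<2^m$, and put
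$$\varphi_\alpha(y):=\bigwedge_{|d|<2^m}P_{\alpha_d}(y+d).$$
This is a conjunction of $m$-atoms. The positions of $w$ that satisfy it are the \emph{occurrences} of $\alpha$ in $w$, and they form the set $\Occ(\alpha,w)$.

\begin{defi}[Counting Sentences]\label{count}
Let $\alpha$ be an $m$-window. A \emph{cover} of $\alpha$ in $w$ is a tuple $\bar a=(a_1,\dots,a_k)$ with $\Occ(\alpha,w)\subseteq B_m(w,\bar a)$. The \emph{cover number} $\kappa(\alpha,w)$ is the least possible $k\ge0$. Fix a shortest cover, and write each occurrence $p$ as $a_{i(p)}+d(p)$ with $-1\le i(p)\le k$ and $|d(p)|\le 2^m$. Then
$$\theta_{\alpha,w}:=\exists x_1\dots\exists x_k\,\forall y\,\Bigl(\varphi_\alpha(y)\to\bigvee_{p\in\Occ(\alpha,w)}y=x_{i(p)}+d(p)\Bigr).$$
\end{defi}

\begin{exam}\label{ex1}
Let $w=bbaaabb$ and $\alpha=a$, so that $m=0$ and $\Occ(a,w)=\{3,4,5\}$. The empty tuple is not a cover, but $(4)$ is. Thus $\kappa(a,w)=1$ and
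$$\theta_{a,w}=\exists x_1\forall y\,\bigl(P_a(y)\to (y=x_1-1\vee y=x_1\vee y=x_1+1)\bigr).$$
\end{exam}

\begin{lem}\label{pigeon}
Let $\alpha$ be an $m$-window. The sentence $\theta_{\alpha,w}$ has quantifier rank at most $\kappa(\alpha,w)+m+1$. It is true in $w$ and false in every string that has more occurrences of $\alpha$ than $w$.
\end{lem}

\begin{proof}
The sentence has $\kappa(\alpha,w)+1$ quantifiers in front of a boolean combination of $m$-atoms, so Lemma~\ref{atoms} gives the rank. The cover witnesses its truth in $w$. In any string and for any values of $x_1,\dots,x_k$, each disjunct holds for at most one $y$. Hence a model has at most $|\Occ(\alpha,w)|$ occurrences of $\alpha$.
\end{proof}

\begin{defi}[Separating Sentences]
For strings $u,v$ and $r\ge0$, the set $\Psi^r_{u,v}$ consists of the following sentences, where $m\ge0$ and $\alpha$ ranges over $m$-windows:
\begin{enumerate}
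\item the variable-free $r$-atoms and negated variable-free $r$-atoms that separate $u$ from $v$;
\item $\theta_{\alpha,u}$, if $|\Occ(\alpha,u)|<|\Occ(\alpha,v)|$ and $\kappa(\alpha,u)+m+1\le r$;
\item $\neg\theta_{\alpha,v}$, if $|\Occ(\alpha,v)|<|\Occ(\alpha,u)|$ and $\kappa(\alpha,v)+m+1\le r$.
\end{enumerate}
\end{defi}

The following theorem says that no other sentences are needed.

\begin{teo}\label{char}
Every member of $\Psi^r_{u,v}$ has quantifier rank at most $r$ and separates $u$ from $v$. If $\Psi^r_{u,v}$ is empty, then $u$ and $v$ satisfy the same sentences of quantifier rank at most $r$.
\end{teo}

\begin{proof}
The first claim follows from Lemmas~\ref{atoms} and~\ref{pigeon}. Suppose that $\Psi^r_{u,v}=\emptyset$, a condition that is symmetric in $u$ and $v$. We show that the Duplicator can ensure
$$(u,\bar a)\sim_{r-k}(v,\bar b)\quad\text{after $k$ rounds of }\mathcal{G}_r(u,v).$$
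For $k=r$ this means that she wins, and Theorem~\ref{ehr} applies. For $k=0$ it holds because there is no sentence of the first kind. Assume it for some $k<r$, let $m=r-k-1$, and take $f$ from Lemma~\ref{near}. By symmetry, we may assume that the Spoiler selects a position $p$ of $u$.

If $p\in B_m(u,\bar a)$, the Duplicator answers $f(p)$.

Otherwise, $p$ is at distance more than $2^m$ from both endpoints, so it is an occurrence of some $m$-window $\alpha$. We claim that $\alpha$ has an occurrence $q$ in $v$ outside $B_m(v,\bar b)$. If not, then $\bar b$ is a cover, and so $\kappa(\alpha,v)+m+1\le k+m+1=r$. Moreover, $f^{-1}$ preserves $\varphi_\alpha$, so it maps $\Occ(\alpha,v)$ injectively into $\Occ(\alpha,u)\setminus\{p\}$. These two facts put $\neg\theta_{\alpha,v}$ in $\Psi^r_{u,v}$, a contradiction.

The Duplicator answers $q$. An $m$-atom that links $x_{k+1}$ to a different term is false on both sides. One that mentions only $x_{k+1}$ is decided by $\alpha$. The remaining ones agree by assumption. Hence $(u,\bar ap)\sim_m(v,\bar bq)$.
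\end{proof}

As a by-product, we obtain the counterpart of \cite[Theorem 4]{rmf} for our sentences. The algorithm does not depend on it.

\begin{cor}
Over strings on $\Sigma$, every sentence $\varphi$ of quantifier rank at most $r$ is equivalent to a boolean combination of members of $\Psi^r:=\bigcup_{u,v}\Psi^r_{u,v}$.
\end{cor}

\begin{proof}
Since $r$ bounds the window lengths, cover lengths and offsets involved, $\Psi^r$ is finite. If $u$ and $v$ agree on $\Psi^r$, then by Theorem~\ref{char} the set $\Psi^r_{u,v}$ is empty and they agree on $\varphi$. So the truth value of $\varphi$ is a function of the truth values of the members of $\Psi^r$.
\end{proof}

\section{The Algorithm and Its Analysis}\label{sec4}

Algorithm~\ref{alg} separates each positive string from each negative string with the least possible rank, and then combines the results.

\begin{algorithm}[h!]
\caption{}\label{alg}
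\begin{algorithmic}
\State \textbf{Input:} a sample $\Sa=(P,N)$
\For{$u\in P$ and $v\in N$}
\State $r_{u,v}\gets$ the least $r$ such that $\Psi^r_{u,v}\neq\emptyset$
\State $\psi_{u,v}\gets$ any member of $\Psi^{r_{u,v}}_{u,v}$
\EndFor
\State \textbf{return} $\varphi_{\Sa}:=\bigvee_{u\in P}\bigwedge_{v\in N}\psi_{u,v}$
\end{algorithmic}
\end{algorithm}

The number $r_{u,v}$ exists. Indeed, $u\ne v$, so some $P_c(\mn+d)$ with $0\le d<|u|+|v|$ holds in exactly one of the two strings. This gives
\begin{equation}\label{log}
r_{u,v}\le\lceil\log_2(|u|+|v|)\rceil.
\end{equation}

\begin{exam}
Consider Table~\ref{tab}. The $0$-atom $P_b(\mn)$ separates both positive strings from $abaabb$. Now let $u$ be either positive string and $v=bbaaaabb$. They agree on all variable-free $1$-atoms. The only $0$-window with different numbers of occurrences is $a$, which is rarer in $u$ and has $\kappa(a,u)=1$. Hence $r_{u,v}=2$, and one possible output is
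$$(P_b(\mn)\wedge\theta_{a,bbaabb})\vee(P_b(\mn)\wedge\theta_{a,bbaaabb}).$$
\end{exam}

We prove consistency, minimality and the time bound in turn. Together, they give the main result.

\begin{teo}
For every sample $\Sa$, the output $\varphi_{\Sa}$ of Algorithm~\ref{alg} is consistent with $\Sa$.
\end{teo}

\begin{proof}
By Theorem~\ref{char}, each $u\in P$ satisfies its own conjunction. Each $v\in N$ falsifies the conjunct $\psi_{u,v}$ of the conjunction for $u$, for every $u\in P$.
\end{proof}

\begin{teo}
No first-order sentence consistent with $\Sa$ has smaller quantifier rank than $\varphi_{\Sa}$.
\end{teo}

\begin{proof}
A consistent sentence of rank $r$ separates every $u\in P$ from every $v\in N$. By Theorem~\ref{char}, each $\Psi^r_{u,v}$ is then nonempty. So $qr(\psi_{u,v})\le r_{u,v}\le r$ for all pairs, and $qr(\varphi_{\Sa})\le r$.
\end{proof}

\begin{teo}
Algorithm~\ref{alg} can be implemented to run in time $O(|\Sa|^4)$.
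\end{teo}

\begin{proof}
Fix a pair $u,v$ and let $n=|u|+|v|$. By \eqref{log}, we need only consider values $m<r\le\lceil\log_2 n\rceil$, for which $2^r<2n$. Only the letters of $u$ and $v$ matter. So for each $r$ there are $O(n2^r)$ variable-free $r$-atoms to evaluate, each in constant time. This takes time $O(n^2)$ in total.

For each $m$, at most $n$ different $m$-windows occur in $u$ or $v$, and no other window contributes a sentence. Direct comparison lists the occurrences of one of them in time $O(n2^m)$.

A shortest cover in $w\in\{u,v\}$ is then found greedily in time $O(n)$. Start with the empty tuple $\bar a$. While some occurrence lies outside $B_m(w,\bar a)$, take the leftmost one, $p$, and append $p+2^m$ to $\bar a$. This is a position, because $p$ is at distance more than $2^m$ from both endpoints. The selected occurrences are pairwise more than $2^{m+1}$ apart, and the endpoints cover none of them. Hence every cover needs a separate entry for each, and the greedy cover is shortest.

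Summing over all $m$ and all windows, we obtain all numbers of occurrences and all cover numbers in time $O(n^3)$. Together with the values of the atoms, they determine $r_{u,v}$ and a choice of $\psi_{u,v}$. Only this one sentence is written out. It has $O(n)$ atoms, so by Lemma~\ref{atoms} this takes time $O(n^2)$.

Thus a pair costs $O((|u|+|v|)^3)$. The bound follows, since $|u|+|v|\le|\Sa|$ and
\[
\sum_{u\in P,\,v\in N}(|u|+|v|)=|N|\sum_{u\in P}|u|+|P|\sum_{v\in N}|v|\le|\Sa|^2.\qedhere
\]
\end{proof}

\section{Conclusions and Future Work}\label{sec5}

For nonempty strings with successor and endpoint constants, we have shown directly from Ehrenfeucht's theorem that a consistent sentence of minimal quantifier rank can be found in time $O(|\Sa|^4)$. This reproves the main result of \cite{rmf} without assuming the game characterization or the algorithm of \cite{mpv}. Up to negation, two distinct strings are always separated with minimal rank by a single variable-free atom or a single counting sentence.

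The argument uses two features of the successor relation. A nearby position is determined by its offset, and a shortest cover on a line can be found greedily. It would be interesting to know for which other classes of structures the failure of the local strategy yields an optimal sentence in polynomial time.

\begin{thebibliography}{10}

\bibitem{dt} J.~Dreier and S.~Toruńczyk (2026): \emph{A Rank-Preserving Locality Theorem}. arXiv:2606.23180.

\bibitem{ef} H.-D.~Ebbinghaus and J.~Flum (1995): \emph{Finite Model Theory}. Springer.

\bibitem{ehr} A.~Ehrenfeucht (1961): \emph{An application of games to the completeness problem for formalized theories}. Fundamenta Mathematicae 49, pp.~129--141.

\bibitem{fsv} R.~Fagin, L.~J.~Stockmeyer and M.~Y.~Vardi (1995): \emph{On monadic NP vs.\ monadic co-NP}. Information and Computation 120, pp.~78--92.

\bibitem{gs} M.~Grohe and N.~Schweikardt (2026): \emph{A Rank-Preserving Gaifman Normal Form}. arXiv:2606.11993.

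\bibitem{hanf} W.~Hanf (1965): \emph{Model-theoretic methods in the study of elementary logic}. In: The Theory of Models, North-Holland, pp.~132--145.

\bibitem{kaiser} {\L}.~Kaiser (2012): \emph{Learning games from videos guided by descriptive complexity}. In: Proceedings of AAAI 2012.

\bibitem{mpv} A.~Montanari, A.~Policriti and N.~Vitacolonna (2005): \emph{An algorithmic account of Ehrenfeucht games on labeled successor structures}. In: Proceedings of LPAR 2005, Springer. doi:10.1007/11591191\_11.

\bibitem{rmf} T.~A.~Rocha, A.~T.~Martins and F.~M.~Ferreira (2018): \emph{On Finding a First-Order Sentence Consistent with a Sample of Strings}. In: Proceedings of GandALF 2018, EPTCS. arXiv:1809.03106.

\bibitem{thomas} W.~Thomas (1982): \emph{Classifying regular events in symbolic logic}. Journal of Computer and System Sciences 25, pp.~360--376.

\end{thebibliography}
\end{document}
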